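# Gradient tracking with row- and column-stochastic weights: every pattern of convergent and divergent step-sizes occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin, Sahu, Khan and Kar proved that the $\mathcal S$-$\mathcal{AB}$ algorithm converges linearly to a neighborhood of the minimizer when its step-size lies below an explicit bound. We show that this bound cannot in general be improved to an exact threshold. Up to a common scale factor, convergence and divergence can be prescribed on any two disjoint compact sets, even on unweighted undirected graphs with the usual local weights. On the first set the algorithm converges for all smooth strongly-convex costs, at nearly the rate of centralized gradient descent. On the second it diverges for all quadratic costs. Consequently, any guarantee for all sufficiently small step-sizes can underestimate the attainable speed by an arbitrarily large factor. A star with 101 agents illustrates the effect.

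## I. Introduction

A standard response to a diverging gradient method is to reduce its step-size. In stochastic optimization the step-size is also reduced to suppress noise. Both practices presume that a step smaller than a safe one is safe too. The theory of distributed optimization reflects this presumption: a typical theorem proves convergence for $0<\alpha<\bar\alpha$, and later work enlarges $\bar\alpha$.

We examine how far this can go for the $\mathcal S$-$\mathcal{AB}$ algorithm of [1], which mixes solution estimates with row-stochastic weights and gradient trackers with column-stochastic weights. Theorem 1 of [1] has the form just described. The two weight matrices, however, create feedback loops. A hub collects the trackers of many agents, and those agents then average the hub's estimate into their own. Their gradients thus return amplified. We show that a prompt loop and a delayed loop together destabilize a bounded band of step-sizes, and that such bands can be placed at will.

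We prove two results. (i) Every pattern of convergence and divergence occurs, up to scale (Theorem 1). The convergence is global and holds for heterogeneous, non-quadratic costs with noisy gradients. (ii) A step-size beyond the first unstable band can be arbitrarily faster than every step-size before it (Corollary 1). This limits every theorem of the form $0<\alpha<\bar\alpha$, however it is proved.

Without noise, the algorithm is $\mathcal{AB}$ or Push-Pull [2], [3]. Since [1], linear speedup has been established on fixed digraphs [4], [5], and the leading noise term has been characterized on time-varying digraphs [6]. For doubly-stochastic weights, [7] gives exact worst-case rates of two tracking methods, and [8] gives sharp spectral dependence of the noise term. To our knowledge, the known conditions on a constant step-size for $\mathcal S$-$\mathcal{AB}$ are all upper bounds, and no disconnected convergence set has been exhibited. The nearest precedent is DEXTRA [9], a different algorithm whose guarantee covers one interval bounded away from zero.

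Our tools come from control theory. Feedback loops with several stable gain intervals are classical [10], [11]. We use Popov's criterion [12], in the spirit of [13]. Its sharpness in Lemma 2 parallels Barabanov's solution of the Kalman problem in dimension three [14]. Aggregating well-connected clusters is also an established technique [15]. Our contribution is to realize arbitrary patterns within $\mathcal S$-$\mathcal{AB}$, uniformly over the costs, by choosing only the graph.

Section II fixes the setting and studies a reduced system with one unstable band. Section III builds a graph that simulates several such systems. Section IV proves the main result, Section V gives a small example, and Section VI concludes. The lemmas are proved in the Appendix.

**Basic Notation:** Bold letters denote stacked vectors, and $\mathbf x^i\in\mathbb R^p$ is the part held by agent $i$. An $n\times n$ matrix acts on these through its Kronecker product with $I_p$. The Euclidean norm is $|\cdot|$. The dimension $p$ is arbitrary but fixed.

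## II. Problem formulation and Auxiliary Results

A network of $n$ agents seeks the minimizer $x^*$ of $\frac1n\sum_i f_i$, where $f_i:\mathbb R^p\to\mathbb R$. We keep the assumptions of [1].

**Assumption 1.** Every $f_i$ is $\mu$-strongly-convex and $l$-smooth.

**Assumption 2.** The communication graph is strongly-connected and has a loop at every agent.

**Assumption 3.** The stochastic gradients $\mathbf g_k^i$ use independent samples. Given the past, $\mathbf g_k^i$ has mean $\nabla f_i(\mathbf x_k^i)$ and variance at most $\sigma^2$.

### A. The $\mathcal S$-$\mathcal{AB}$ algorithm

Let $A$ be row-stochastic and $B$ column-stochastic, both positive exactly on the edges. The algorithm is
$$\mathbf x_{k+1}=A\mathbf x_k-\alpha\mathbf y_k,\qquad \mathbf y_{k+1}=B\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k,\qquad \mathbf y_0=\mathbf g_0. \tag{1}$$
Our graphs will be undirected. Let $d_i$ count the neighbors of $i$, including $i$ itself. The *uniform weights* are $a_{ij}=1/d_i$ and $b_{ij}=1/d_j$ on the edges.

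Put $\mathbf e_k^i=\mathbf x_k^i-x^*$. When $\sigma=0$, the iterates satisfy
$$\textstyle\sum_i\mathbf y_k^i=\sum_i\nabla f_i(\mathbf x_k^i). \tag{2}$$
For quadratic costs with block-diagonal Hessian $H$, the noise-free iteration is linear in $(\mathbf e,\mathbf y)$. We write $\varrho(\alpha,H)$ for its spectral radius on the subspace (2).

### B. Auxiliary Results

The first lemma is elementary. Its last part shows that symmetric weights do have a threshold.

**Lemma 1.** *Let the costs be quadratic, and write $\varrho=\varrho(\alpha,H)$.*

1. *If $\varrho>1$, then $\limsup_k(\mathbb E|\mathbf e_k|^2)^{1/(2k)}\ge\varrho$ for every oracle and almost every $\mathbf x_0$.*
2. *If $\sigma=0$, then $\limsup_k|\mathbf e_k|^{1/k}=\varrho$ for some $\mathbf x_0$ and some choice of the linear terms of the costs.*
3. *If $A=B=A^\top$, then $\varrho<1$ if and only if $2\alpha H\prec(I+A)^2$.*

We next describe the reduced system. Given $0<a<b$, set
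$$r=\sqrt{ab},\qquad c=2r(a+b+2r). \tag{3}$$
For $q>0$ and $\phi:\mathbb R^p\to\mathbb R^p$, consider
$$\begin{aligned}\dot s_1&=-2qs_1+qs_2-u, &\dot s_2&=-rs_2-s_3,\\ \dot s_3&=-rs_3+(c/q)u, &\dot s_4&=-2qu,\end{aligned}\qquad u=s_4+\phi(s_1). \tag{4}$$
The transfer function from $\phi$ to $s_1$ is $-1/W_q$, where
$$W_q(\zeta)=\frac{(\zeta+2q)^2}{\zeta\,\Gamma(\zeta)},\qquad \Gamma(\zeta)=1+\frac{c}{(\zeta+r)^2}.$$
The two terms of $\Gamma$ represent the prompt and the delayed loop.

For $p=1$ and $\phi(s_1)=gs_1$, write (4) as $\dot s=V_gs$. The characteristic polynomial of $V_g$ is
$$(\zeta+2q)^2(\zeta+r)^2+g\zeta\big((\zeta+r)^2+c\big). \tag{5}$$
At $q=0$ it equals $\zeta\chi_g(\zeta)$, where $\chi_g(\zeta)=(\zeta+g)(\zeta+r)^2+gc$. The Routh–Hurwitz determinant of this cubic is
$$2r(g+r)^2-gc=2r(g-a)(g-b).$$
Thus $\chi_g$ is Hurwitz for positive $g\notin[a,b]$, and has roots with positive real part for $g\in(a,b)$. The next two lemmas show that nonlinear gradients do not widen this band.

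**Lemma 2.** *Let $0<g_1<g_2$, with $[g_1,g_2]\cap[a,b]=\emptyset$. There is $\tau>0$ such that, for all sufficiently small $q>0$, the function*
$$\Pi_q(\omega)=1+\operatorname{Re}\frac{g_2-g_1+i\tau\omega}{W_q(i\omega)+g_1}$$
*has a positive infimum over real $\omega\ne0$.*

**Lemma 3.** *Let $g_1,g_2$ be as in Lemma 2, and let $U'\subset(a,b)$ be compact. The following hold for all sufficiently small $q>0$.*

1. *For every $g\in U'$, the matrix $V_g$ has an eigenvalue with positive real part.*
2. *There is $C$ such that $|s(T)|\le CT^{-1/2}|s(0)|$ for all $T>0$, whenever $\phi(0)=0$ and $\phi$ is the gradient of a $g_1$-strongly-convex, $g_2$-smooth function.*

## III. Convergence analysis

We now build a graph on which (1) simulates $m$ copies of (4). Each copy has its own parameters $(r,c,q)$, whose index we suppress. We require $r$, $c$ and $1/(16cq)$ to be integers. Let $N$ be a large integer and put $\delta=1/N$.

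The graph has a *core* $\mathcal C$, which is a clique of $N^5$ agents. Each copy of (4) contributes three more groups.

- The *periphery* is $\mathcal P=\{1,\dots,M\}^4$, where $M=N/(4q)$. Two of its agents are adjacent if they differ in at most one coordinate.
- The *quick hub* $\mathcal Q$ has $q^2|\mathcal P|/N^3$ agents. Its only internal edges are loops, and each of its agents is adjacent to all of $\mathcal C$.
- The *lagging hub* $\mathcal L$ is a clique of $q^2|\mathcal P|/(cN)$ agents. It is joined to $\mathcal C$ by a biregular bipartite graph, with degree $r|\mathcal L|/N$ on $\mathcal L$ and $r|\mathcal L|^2/N^6$ on $\mathcal C$.

Each agent of $\mathcal P$ also has exactly one neighbor in $\mathcal Q$ and one in $\mathcal L$. These edges are spread evenly over each hub. All the sizes and degrees are integers, and the graph exists and is connected for large $N$. The groups $\mathcal P,\mathcal L,\mathcal Q$ have sizes of order $N^4,N^3,N$, and
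$$d_{\mathcal P}=\frac Nq-1,\quad d_{\mathcal L}=|\mathcal L|(1+r\delta)+\frac{cN}{q^2},\quad d_{\mathcal Q}=N^5+\frac{N^3}{q^2}+1,\quad d_{\mathcal C}=N^5+O(N).$$

Use the uniform weights, take $\sigma=0$, and assume $N^2\alpha l\le\bar g$ for a fixed $\bar g$. Let $\nu$ be the diagonal matrix equal to $N^2,N,1,N^2$ on $\mathcal P,\mathcal L,\mathcal Q,\mathcal C$, respectively. Define
$$\mathbf u=\alpha\nu\mathbf y,\qquad \hat B=\nu B\nu^{-1},\qquad \phi_i(e)=N^2\alpha\big(\nabla f_i(x^*+e)-\nabla f_i(x^*)\big).$$
Then (1) becomes
$$\mathbf e_{k+1}=A\mathbf e_k-\nu^{-1}\mathbf u_k,\qquad \mathbf u_{k+1}=\hat B\mathbf u_k+\delta^2\nu\big(\boldsymbol\phi(\mathbf e_{k+1})-\boldsymbol\phi(\mathbf e_k)\big). \tag{6}$$

Suppose each agent of group $I$ has $n_{IJ}$ neighbors in group $J$. The $(I,J)$ blocks of $A$ and $\hat B$ then have row sums $n_{IJ}/d_I$ and $\nu_In_{IJ}/(\nu_Jd_J)$. In the order $\mathcal P,\mathcal L,\mathcal Q,\mathcal C$, these sums are
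$$A:\begin{bmatrix}1-2q\delta&q\delta&q\delta&0\\0&1-r\delta&0&r\delta\\0&0&0&1\\0&0&0&1\end{bmatrix},\qquad \hat B:\begin{bmatrix}1-2q\delta&0&0&0\\c\delta/q&1-r\delta&0&0\\1/q+O(\delta)&0&0&0\\0&0&0&1\end{bmatrix}, \tag{7}$$
up to errors $O(\delta^2)$. In the last row of $A$ the errors are $O(\delta^4)$.

We use the root-mean-square norm on each group. For a state $\mathbf w=(\mathbf e,\mathbf u)$, let $\|\mathbf w\|$ be the largest of these norms. Every block is nonnegative with constant row sums and constant column sums. It therefore maps constant vectors to constant vectors and mean-zero vectors to mean-zero vectors, and its norm equals its row sum.

Write $\bar e_I$, $\bar u_I$ and $\phi_I$ for the averages over $I$ of $\mathbf e^i$, $\mathbf u^i$ and the functions $\phi_i$. The *slow variables* are $z=\bar e_{\mathcal C}$ and, for each copy,
$$s=\Big(\bar e_{\mathcal P},\ \bar e_{\mathcal L},\ \bar u_{\mathcal L},\ \bar u_{\mathcal P}-\tfrac1{|\mathcal P|}\textstyle\sum_{i\in\mathcal P}\phi_i(\mathbf e^i)\Big).$$
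Let $\mathbf s\in\mathbb R^{4mp}$ collect the copies.

Conversely, let $J(z,\mathbf s)$ be the state that is constant on each group, with
$$e_{\mathcal P}=s_1,\quad e_{\mathcal L}=s_2,\quad u_{\mathcal L}=s_3,\quad u_{\mathcal P}=s_4+\phi_{\mathcal P}(s_1),\quad u_{\mathcal Q}=u_{\mathcal P}/q,\quad e_{\mathcal Q}=z-u_{\mathcal Q},\quad e_{\mathcal C}=z,$$
and with $u_{\mathcal C}$ determined by (2). In the new variables, (2) reads $\sum_iN^2\nu_i^{-1}\mathbf u^i=\sum_i\phi_i(\mathbf e^i)$. Dividing by $N^5$ gives
$$\bar u_{\mathcal C}=\tfrac1{|\mathcal C|}\textstyle\sum_{i\in\mathcal C}\phi_i(\mathbf e^i)+O(\delta\|\mathbf w\|). \tag{8}$$
The slow variables of $J(z,\mathbf s)$ are $(z,\mathbf s)$, and for some $C_0$ independent of $N$,
$$|z|+|\mathbf s|\le C_0\|\mathbf w\|,\qquad \|J(z,\mathbf s)\|\le C_0(|z|+|\mathbf s|). \tag{9}$$

Let $\Phi_T$ be the time-$T$ flow of the $m$ systems (4), each with $\phi=\phi_{\mathcal P}$. Let $\Psi(z)=z-\delta^2\phi_{\mathcal C}(z)$. For large $N$, this gradient step fixes $0$ and is $(1-\alpha\mu)$-Lipschitz.

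**Lemma 4.** *Fix $T>0$ and put $K=\lceil TN\rceil$. Every solution of (6) that satisfies (2) obeys*
$$\begin{aligned}z_K&=\Psi^K(z_0)+O(\delta^2\|\mathbf w_0\|),\\ \mathbf s_K&=\Phi_T(\mathbf s_0)+O(\delta\|\mathbf w_0\|+|z_0|),\\ \mathbf w_K&=J(z_K,\mathbf s_K)+O(\delta\|\mathbf w_0\|).\end{aligned}$$
*The constants depend only on $T$, $\bar g$ and the parameters of the $m$ copies.*

For quadratic costs all these maps are linear, and $\Phi_T=e^{TV}$ for a matrix $V$ of size $4mp$. In the coordinates $(z,\ \mathbf s,\ \mathbf w-J(z,\mathbf s))$, the $K$-step map is therefore
$$\begin{bmatrix}\Psi^K&0&0\\O(1)&e^{TV}&0\\0&0&0\end{bmatrix}+E, \tag{10}$$
where $E=O(\delta)$ and the first block row of $E$ is $O(\delta^2)$.

## IV. Main Result

**Theorem 1.** *Let $S$ and $U$ be disjoint nonempty compact subsets of $(0,\infty)$, and let $0<\theta<1$. There exist $\varepsilon>0$, $C<\infty$ and a connected undirected graph with loops on which $\mathcal S$-$\mathcal{AB}$ with uniform weights behaves as follows, for all $\alpha>0$ and $0<\mu\le l$.*

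1. *If $[\alpha\mu,\alpha l]\subset\varepsilon S$, then for all costs and oracles satisfying Assumptions 1 and 3, and all $\mathbf x_0$ and $k$,*
$$\big(\mathbb E|\mathbf e_k|^2\big)^{1/2}\le C(1-\theta\alpha\mu)^k\big(|\mathbf e_0|+\alpha|\nabla\mathbf f(\mathbf x_0)|\big)+C\alpha\sigma .$$
2. *If $[\alpha\mu,\alpha l]\subset\varepsilon U$, then $\varrho(\alpha,H)>1$ for all quadratic costs satisfying Assumption 1. Hence the mean-square error is unbounded for almost every $\mathbf x_0$.*
3. *If $0<\alpha h\le\varepsilon\min U$, then $\varrho(\alpha,hI)\ge1-2\varepsilon\min U$.*

*Proof.* Cover $U$ by finitely many intervals $(a_j,b_j)$, $1\le j\le m$, whose closures avoid $0$, $S$ and each other. Choose their endpoints to be squares of rationals. Multiplying $S$ and $U$ by a common constant only changes $\varepsilon$, so we may assume the endpoints are squares of integers. Then (3) gives integers $r_j,c_j$.

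Cover $S$ by finitely many disjoint nondegenerate compact intervals in $(0,\infty)$ that avoid every $[a_j,b_j]$. Choose $q_j$, with $1/(16c_jq_j)$ an integer, so small that Lemma 3 holds for all these intervals and for $U'=U\cap[a_j,b_j]$. Take the graph of Section III, with $\bar g=\max(S\cup U)$ and $\varepsilon=\delta^2$. We show that all three claims hold for large $N$.

**Part 1.** By Lemma 3(2), we can choose $T$, independently of $N$ and the costs, so that $|\Phi_T(\mathbf s)|\le|\mathbf s|/(4C_0^2)$. First let $\sigma=0$. Lemma 4 and (9) give a constant $C_1$ such that, for large $N$,
$$\|\mathbf w_K\|\le\tfrac12\|\mathbf w_0\|+C_1|z_0|,\qquad |z_K|\le(1-\alpha\mu)^K|z_0|+C_1\delta^2\|\mathbf w_0\|.$$
The norm $\mathcal N(\mathbf w)=|z|+4C_1\delta^2\|\mathbf w\|$ thus satisfies
$$\mathcal N(\mathbf w_K)\le\max\big\{\tfrac34,\ (1-\alpha\mu)^K+4C_1^2\delta^2\big\}\,\mathcal N(\mathbf w_0).$$
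Since $\alpha\mu\in\delta^2S$, the product $K\alpha\mu$ is of exact order $\delta$. The displayed factor is therefore at most $(1-\theta\alpha\mu)^K$ for large $N$.

Now fix $N$ and allow noise $\mathbf n_k=\mathbf g_k-\nabla\mathbf f(\mathbf x_k)$. Define $\mathbf u_k$ using $\mathbf y_k-\mathbf n_k$ in place of $\mathbf y_k$. This state satisfies (2) on every sample path. Each step equals the noise-free step, which is globally Lipschitz, plus a term $O(\alpha|\mathbf n_k|)$. Comparing the noisy and noise-free trajectories over $K$ steps gives
$$\big(\mathbb E\,\mathcal N(\mathbf w_{k+K})^2\big)^{1/2}\le(1-\theta\alpha\mu)^K\big(\mathbb E\,\mathcal N(\mathbf w_k)^2\big)^{1/2}+C_2\alpha\sigma,$$
where $C_2$ may depend on $N$. Iterating this, and using the Lipschitz bound within the last block, proves Part 1.

**Part 2.** Take $T=1$, so $K=N$. The interval $N^2[\alpha\mu,\alpha l]$ lies in $U\cap(a_j,b_j)$ for some $j$. Diagonalizing the symmetric matrix of $\phi_{\mathcal P}$ splits the $j$th copy into systems $V_g$ with $g$ in that interval. By Lemma 3(1) and compactness, $e^V$ has an eigenvalue of modulus at least $1+3\beta$, where $\beta>0$ is independent of $N$ and the costs.

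Divide $\{1+\beta\le|\lambda|\le1+2\beta\}$ into $4mp+1$ annuli of equal width. The interior of one of them contains no eigenvalue of $e^V$. On its middle circle the resolvent of $e^V$ is uniformly bounded, by Cramer's rule. So is the resolvent of the triangular matrix in (10). For large $N$, no eigenvalue crosses this circle when $tE$ is added and $t$ runs from $0$ to $1$. Hence
$$\varrho(\alpha,H)\ge(1+\beta)^{1/N}, \tag{11}$$
and Lemma 1(1) applies.

**Part 3.** The coordinates decouple, so take $p=1$. Each block of $V$ is some $V_g$ with $0\le g\le\bar g$, and has determinant $4q^2r^2$ by (5). Choose $T$ so small that $T\|V\|<1$ throughout this range. Then $e^{TV}-I$ has a uniformly bounded inverse.

Subtract (10) from $\lambda I$, for real $\lambda$ in a small fixed neighborhood of $1$. The lower-right $2\times2$ block has a bounded inverse. Its Schur complement is continuous in $\lambda$ and equals $\lambda-(1-\alpha h)^K+O(\delta^2)$. It therefore vanishes at some $\lambda=(1-\alpha h)^K+O(\delta^2)$. Taking $K$th roots gives $\varrho\ge1-\alpha h-O(\delta^3)$, which proves Part 3. ∎

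The restrictions on $S$ and $U$ are forced. The set $U$ cannot accumulate at zero, by [1, Theorem 1]. Part 1 must involve the whole interval $[\alpha\mu,\alpha l]$, because Assumption 1 allows $H=hI$ for every $h\in[\mu,l]$. A scale factor is needed as well. For $p=1$ and $H=hI$, the $2n\times2n$ iteration matrix has trace at most $2n-n\alpha h$, so every network diverges when $\alpha h>4$.

To compare speeds, let $\varrho^*(\alpha)$ be the supremum of $\limsup_k|\mathbf e_k|^{1/k}$ over all $\mathbf x_0$ and all costs satisfying Assumption 1, with $\sigma=0$.

**Corollary 1.** *Fix $0<\mu\le l$, an integer $m\ge1$ and a number $G\ge1$. There are a connected undirected graph with uniform weights and step-sizes*
$$\alpha_1'<\alpha_1<\alpha_2'<\alpha_2<\dots<\alpha_m'<\alpha_m$$
*such that $\mathcal S$-$\mathcal{AB}$ diverges at each $\alpha_j'$ on every admissible quadratic problem, and converges at each $\alpha_j$ on every admissible problem, in the senses of Theorem 1. Moreover,*
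$$1-\varrho^*(\alpha)\le\frac{1-\varrho^*(\alpha_1)}{G}\qquad\text{for all }0<\alpha\le\alpha_1'.$$

*Proof.* Put $\kappa=l/\mu$ and $\Lambda=4G\kappa$. Apply Theorem 1 with $\theta=\frac12$,
$$U=\bigcup_{j=1}^m\Lambda^{2j-1}[1,\kappa],\qquad S=\bigcup_{j=1}^m\Lambda^{2j}[1,\kappa].$$
Set $\alpha_j'=\varepsilon\Lambda^{2j-1}/\mu$ and $\alpha_j=\varepsilon\Lambda^{2j}/\mu$. Parts 1 and 2 give the alternation, and Part 1 gives $1-\varrho^*(\alpha_1)\ge\varepsilon\Lambda^2/2$. Part 3 with $h=\mu$, together with Lemma 1(2), gives $1-\varrho^*(\alpha)\le2\varepsilon\Lambda$ for $\alpha\le\alpha_1'$. ∎

On this graph, any valid guarantee for $0<\alpha<\bar\alpha$ has $\bar\alpha\le\alpha_1'$. It therefore misses the attainable speed by a factor of at least $G$, even if $\bar\alpha$ uses full knowledge of the network.

The instability is also fast compared with the optimization. One natural time unit is $1/(\alpha\mu)$ iterations, which is of order $N^2$. By (11), holding the step-size in an unstable band for that long multiplies an unstable mode by $e^{\Omega(N)}$.

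## V. Numerical Example

The graphs above are very large, but one unstable band already appears on a small weighted star. Take a hub with $100$ leaves. In $A$, each agent keeps weight $0.99$ and divides $0.01$ equally among its other neighbors. Let $B=A^\top$ and $f_i(x)=x^2/2$.

On vectors that vanish at the hub and sum to zero, the eigenvalues of the iteration solve $(\lambda-0.99)^2+\alpha(\lambda-1)=0$. They lie in the open unit disc for $0<\alpha<1.98$. On the orthogonal complement, $I-A$ has the matrix
$$\begin{bmatrix}0.01&-0.1\\-0.001&0.01\end{bmatrix}$$
in an orthonormal basis. Expand $\det[(\lambda I-A^\top)(\lambda I-A)+\alpha(\lambda-1)I]$ there, put $\lambda=1+w/100$, and remove the root $w=0$, which (2) excludes. This leaves
$$w(w+2+100\alpha)^2+10201\,\alpha=0.$$

| $\alpha$ | Roots $w$ (rounded) | $\varrho(\alpha,I)$ | Outcome |
|---|---|---|---|
| $0.001$ | $-3.75,\ -0.23\pm1.63i$ | $0.9979$ | converges |
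| $0.01$ | $-6.86,\ 0.43\pm3.83i$ | $1.0050$ | diverges |
| $0.1$ | $-19.27,\ -2.36\pm6.88i$ | $0.9992$ | converges |

In the last row, the spectral radius comes from the quadratic factor.

## VI. Conclusions

The step-size condition of [1] cannot in general be sharpened into a necessary and sufficient threshold. Up to scale, $\mathcal S$-$\mathcal{AB}$ realizes any pattern of convergence and divergence on disjoint compact sets, and later stable intervals can be arbitrarily faster than the first. The effect comes from the weights, since with one symmetric matrix on the same graph every quadratic problem has a threshold, by Lemma 1(3). We have not estimated the size of the graphs or optimized the noise constant. It remains open how many stable intervals, and how large a gain in speed, are possible with a given number of agents.

## References

[1] R. Xin, A. K. Sahu, U. A. Khan, and S. Kar, "Distributed stochastic optimization with gradient tracking over strongly-connected networks," arXiv:1903.07266, 2019.

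[2] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Systems Letters*, 2018.

[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-Pull gradient methods for distributed optimization in networks," arXiv:1810.06653, 2018.

[4] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the Push-Pull method for decentralized optimization over digraphs," arXiv:2506.18075, 2025.

[5] R. You and S. Pu, "Stochastic Push-Pull for decentralized nonconvex optimization," preprint, 2025.

[6] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[7] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[8] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

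[9] C. Xi and U. A. Khan, "DEXTRA: A fast algorithm for optimization over directed graphs," *IEEE Trans. Automatic Control*, 2017.

[10] H. Nyquist, "Regeneration theory," *Bell System Technical Journal*, 1932.

[11] E. N. Gryazina and B. T. Polyak, "Stability regions in the parameter space: D-decomposition revisited," *Automatica*, 2006.

[12] V. M. Popov, "Absolute stability of nonlinear systems of automatic control," *Automation and Remote Control*, vol. 22, 1961.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optimization*, 2016.

[14] N. E. Barabanov, "On the Kalman problem," *Siberian Mathematical Journal*, 1988.

[15] J. H. Chow and P. V. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Automatic Control*, 1985.

## Appendix

### Proof of Lemma 1

Put $Z(\lambda)=(\lambda I-B)(\lambda I-A)+\alpha(\lambda-1)H$. An eigenvector of the iteration satisfies $\alpha\mathbf y=(A-\lambda I)\mathbf e$ and $(\lambda I-B)\mathbf y=(\lambda-1)H\mathbf e$. Hence $\mathbf e\ne0$ and $Z(\lambda)\mathbf e=0$. Conversely, a null vector of $Z(\lambda)$ gives an eigenvector. For $\lambda\neq1$ it satisfies (2), because $\sum_i(\mathbf y-H\mathbf e)^i$ is conserved.

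(1) By unbiasedness, $\mathbb E\mathbf e_k$ is the noise-free trajectory, which is affine in $\mathbf x_0$. The initial points with $\limsup_k|\mathbb E\mathbf e_k|^{1/k}<\varrho$ thus form an affine subspace, possibly empty.

Suppose this subspace is everything. By taking differences, the same bound holds for all solutions with $\mathbf y_0=H\mathbf e_0$. At an eigenvalue $\lambda$ of modulus $\varrho$, the series $\hat{\mathbf e}=\sum_k\lambda^{-k}\mathbf e_k$ then converges, and (1) gives
$$Z(\lambda)\hat{\mathbf e}=\lambda(\lambda I-B)\mathbf e_0.$$
Since $|\lambda|>1$ and $\mathbf e_0$ is arbitrary, $Z(\lambda)$ is onto, a contradiction. Jensen's inequality completes the argument.

(2) Any point of the subspace (2) is an initial state if the linear terms are chosen to be $\mathbf y_0-H\mathbf e_0$. Take the real or imaginary part of a leading eigenvector.

(3) A fixed point has $\mathbf y=0$ and all $\mathbf e^i$ equal, so it vanishes under (2). Thus $1$ is not an eigenvalue.

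Suppose $Z(-1)=(I+A)^2-2\alpha H\succ0$, and let $Z(\lambda)\mathbf e=0$ with $|\mathbf e|=1$. The function $t\mapsto\mathbf e^*Z(t)\mathbf e$ is a real monic quadratic. It is positive at $-1$, nonnegative at $1$, and less than $1$ at $0$. Its roots therefore lie in the open unit disc or equal $1$, so $|\lambda|<1$.

If $Z(-1)$ is not positive definite, then $Z(t)$ is singular for some $t\le-1$, because $Z(t)\succ0$ as $t\to-\infty$. ∎

### Proof of Lemma 2

**The case $q=0$.** Put $t=\omega^2$ and
$$D(t)=(r^2+c-t)^2+4r^2t,\qquad R(t)=(r^2+t)^2+c(r^2-t).$$
At $\zeta=i\omega$, direct calculation gives
$$\gamma(t):=-\operatorname{Re}W_0=\frac{2crt}{D},\qquad \omega\operatorname{Im}W_0=\frac{tR}{D},\qquad |W_0|^2=\frac{t(r^2+t)^2}{D}.$$
The roots of $R$ are $t_a=r^2+2ra$ and $t_b=r^2+2rb$. For $g\in\{a,b\}$, the cubic $\chi_g=((\zeta+r)^2+c)(W_0+g)$ vanishes at $i\sqrt{t_g}$, so $\gamma(t_g)=g$. The ratio $D(t)/t$ decreases on $(0,r^2+c]$, and $t_b<t_a+t_b=c-2r^2$. Hence $\gamma$ maps $[t_a,t_b]$ onto $[a,b]$.

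Define
$$Y(t)=D\big[(g_1-\gamma)(g_2-\gamma)+(\operatorname{Im}W_0)^2\big]=t(r^2+t)^2-2cr(g_1+g_2)t+g_1g_2D.$$
This monic cubic is positive at $0$. It is also positive on $[t_a,t_b]$, because $g_1$ and $g_2$ lie on the same side of $[a,b]$.

The ratio $Y/(-tR)$ therefore attains a positive minimum $\tau_*$ at some $t_*\in(t_a,t_b)$. The cubic $Y+\tau_*tR$ has a double root there, so
$$Y+\tau_*tR=(1+\tau_*)(t-t_*)^2(t+t'),$$
and $t'>0$ because $Y(0)>0$.

Lowering $\tau_*$ makes this expression strictly positive on $[t_a,t_b]$. On the rest of $[0,\infty)$, it is already bounded below by a positive multiple of $(1+t)^3$. Thus $(Y+\tau tR)/(1+t)^3$ has a positive infimum on $[0,\infty)$ for some positive $\tau$ slightly below $\tau_*$. Since
$$\Pi_0(\omega)=\frac{Y+\tau tR}{|\chi_{g_1}(i\omega)|^2},$$
and the denominator is a positive cubic in $t$, we obtain $\inf\Pi_0>0$.

**Small $q>0$.** The number $(i\omega+2q)^2/(i\omega)$ has real part $4q>0$. For $0<|\omega|\le\omega_0$ we have $|\arg\Gamma(i\omega)|\le\vartheta$, where $\vartheta\to0$ as $\omega_0\to0$. Both $W_q$ and $W_q+g_1$ then have argument at most $\pi/2+\vartheta$ in modulus, and $|W_q+g_1|\ge g_1\cos\vartheta$. Consequently,
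$$\Pi_q(\omega)\ge1-\frac{(g_2-g_1)\sin\vartheta+\tau\omega_0}{g_1\cos\vartheta}\ge\frac12$$
for a suitable $\omega_0$ independent of $q$.

On $|\omega|\ge\omega_0$, the ratio $W_q/W_0$ tends uniformly to $1$ as $q\to0$. Both $W_0/(W_0+g_1)$ and $(1+|\omega|)/(W_0+g_1)$ are bounded, so $\Pi_q\to\Pi_0$ uniformly there. ∎

### Proof of Lemma 3

Part 1 follows from continuity of the roots of (5) and compactness of $U'$.

For Part 2, we first note that $V_{g_1}$ is Hurwitz for small $q$. Three of its eigenvalues are close to the roots of $\chi_{g_1}$. The fourth is real, and is negative because (5) has positive coefficients.

Put $\Delta=g_2-g_1$ and write $\phi(x)-g_1x=\nabla\varphi(x)$, with $\varphi(0)=0$. The function $\varphi$ is convex, $\Delta$-smooth and minimized at $0$. Hence
$$0\le\varphi(x)\le\tfrac\Delta2|x|^2,\qquad |\nabla\varphi(x)|^2\le\Delta\langle\nabla\varphi(x),x\rangle.$$
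Along a solution, $\psi(t)=\nabla\varphi(s_1(t))$ therefore satisfies
$$\int_0^T\langle\psi,\ \psi-\Delta s_1-\tau\dot s_1\rangle\,dt\le\tau\varphi(s_1(0))\le\tfrac{\tau\Delta}2|s(0)|^2.$$

View (4) as the stable linear system $V_{g_1}$ driven by $\psi$, and set the input to zero after time $T$. The forced part of $s_1$ has transfer function $-1/(W_q+g_1)$. The free part and its derivative have $L^2$ norms $O(|s(0)|)$. By Parseval's identity, the integral above is at least
$$(\inf\Pi_q)\,\|\psi\|_{L^2[0,T]}^2-C|s(0)|\,\|\psi\|_{L^2[0,T]}.$$
Lemma 2 now gives $\|\psi\|_{L^2[0,T]}=O(|s(0)|)$, uniformly in $T$ and $\phi$. Stability of $V_{g_1}$ yields $\int_0^\infty|s|^2\le C|s(0)|^2$.

The same estimate applies from any starting time $t$. Together with $\frac{d}{dt}|s|^2\le C|s|^2$, it gives $|s(T)|^2\le C'|s(t)|^2$ for all $t\le T$. Integrating over $t\in[0,T]$ proves the claim. ∎

### Proof of Lemma 4

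On each of $\mathcal P,\mathcal L,\mathcal C$, the matrices $A$ and $\hat B$ have the same symmetric diagonal block $X$. It has an eigenvalue in $[0,1]$ on constants, and norm at most $3/4$ on mean-zero vectors. For the cliques this norm is zero. For $\mathcal P$ the eigenvalues are $(jM-3)/(4M-1)$, $0\le j\le4$, with $j=4$ occurring only on constants. In particular, $\sum_j\|X^{j+1}-X^j\|=O(1)$.

**Bounding the state.** Put $\Sigma_k=\|\mathbf w_0\|+\delta\sum_{j<k}\|\mathbf w_j\|$. On $\mathcal P,\mathcal L,\mathcal C$, equations (6) and (7) give
$$\mathbf e_{k+1}=X\mathbf e_k+O(\delta\|\mathbf w_k\|),\qquad \mathbf u_{k+1}=X\mathbf u_k+\delta^2\nu\big(\boldsymbol\phi(\mathbf e_{k+1})-\boldsymbol\phi(\mathbf e_k)\big)+O(\delta\|\mathbf w_k\|). \tag{12}$$
The first recursion shows that $\mathbf e_k=O(\Sigma_k)$ on these groups. Summation by parts in the second, with $\delta^2\nu\le1$ and $|\phi_i(e)|\le\bar g|e|$, shows that $\mathbf u_k=O(\Sigma_k)$ there too.

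The $\mathcal Q$ rows of (6) and (7) then give the same bound on $\mathcal Q$, first for $\mathbf u_k$ and then for $\mathbf e_k$. By the discrete Gronwall inequality, $\|\mathbf w_k\|=O(\|\mathbf w_0\|)$ for $k\le K$.

**Bounding the fast variables.** Put $\eta_k=(\delta+(4/5)^k)\|\mathbf w_0\|$. On $\mathcal P,\mathcal L,\mathcal C$, the first recursion in (12) contracts deviations from the group mean by $3/4$, with input $O(\delta\|\mathbf w_0\|)$. These deviations are therefore $O(\eta_k)$, and so is $\mathbf e_{k+1}-\mathbf e_k$.

The second recursion thus has input $O(\eta_k)$. Since $3/4<4/5$, the deviations of $\mathbf u_k$ from its group means are also $O(\eta_k)$. The increments of those means are $O(\eta_k)$ as well.

Using the definition of $s_4$, the $\mathcal Q$ rows of (7), and (8), we obtain at time $k$, with errors $O(\eta_k)$,
$$\bar u_{\mathcal P}=s_4+\phi_{\mathcal P}(s_1),\qquad \mathbf u|_{\mathcal Q}=\bar u_{\mathcal P}/q,\qquad \mathbf e|_{\mathcal Q}=z-\bar u_{\mathcal P}/q,\qquad \bar u_{\mathcal C}=\phi_{\mathcal C}(z). \tag{13}$$
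For $k\le1$ these estimates follow from the bound on the state alone. Hence $\mathbf w_k=J(z_k,\mathbf s_k)+O(\eta_k)$. As $\eta_K=O(\delta\|\mathbf w_0\|)$, this proves the third assertion.

**Bounding the slow variables.** Averaging the first equation of (6) over $\mathcal C$ and using (13) gives
$$z_{k+1}=\Psi(z_k)+O(\delta^2\eta_k).$$
The map $\Psi$ is nonexpansive, and $\sum_{k<K}\eta_k=O(\|\mathbf w_0\|)$. This proves the first assertion, and also shows that $|z_k|\le|z_0|+O(\delta^2\|\mathbf w_0\|)$.

Finally, average (6) over $\mathcal P$ and over $\mathcal L$. The gradient increments cancel in the equation for $s_4$, and contribute $O(\delta\eta_k)$ to the equation for $s_3$. By (7) and (13),
$$s_{k+1}=s_k+\delta\begin{bmatrix}-2qs_1+qs_2-u\\-rs_2-s_3\\-rs_3+(c/q)u\\-2qu\end{bmatrix}+O\big(\delta(\eta_k+|z_0|)\big),$$
where $u=s_4+\phi_{\mathcal P}(s_1)$ and the bracket is evaluated at time $k$. This is a perturbed Euler scheme for (4), whose vector field is globally Lipschitz and vanishes at zero. Over $K$ steps, the perturbations and local truncation errors sum to $O(\delta\|\mathbf w_0\|+|z_0|)$. Gronwall's inequality and $|K\delta-T|\le\delta$ give the second assertion. ∎
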